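\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsthm,mathtools,algorithm,algpseudocode,hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}

\begin{document}

\title{The number of datapoints needed for the anytime minimization of smooth functions obtained via statistical averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper considers the minimization of a time average when every new datapoint costs an initial transient. The $\alpha$-DOGS algorithm of Beyhaghi, Alimo and Bewley saves datapoints by resuming old runs, and its regret is observed to be near the error, $T^{-\theta}$, of a single average of all $T$ samples. We study how far the regret and the number of datapoints can be improved together. The objective is smooth, with a unique, nondegenerate, interior minimizer in dimension $n$, and the noise is stationary, Gaussian, and independent between runs. For $0<\rho<1$, let $\mu_n(\rho)$ be the infimum of the constants $c$ such that $(c+o(1))\log\log T$ datapoints suffice to keep the regret below $T^{-2\theta\rho+o(1)}$ at all large $T$. We prove that $\mu_n(\rho)\ge n/\log(1/\rho)$, and that this is asymptotically sharp as $\rho\to1$ with $n$ fixed. In one dimension, $\mu_1(\rho)=1/\log\min\{\varphi,1/\rho\}$, where $\varphi$ is the golden ratio. If old runs cannot be resumed, the optimal constant is larger by a factor of order exactly $\log^2(1/(1-\rho))$ as $\rho\to1$ with $n$ fixed. For $n=1$ it is strictly larger already at $\rho=1/2$.
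\end{abstract}

\section{Introduction}

In this paper, we ask how few datapoints are needed to minimize a function
\begin{equation}\label{eq:problem}
f(x)=\lim_{N\to\infty}\frac1N\sum_{k=1}^N g(x,k),\qquad x\in L=[0,1]^n,
\end{equation}
which is accessible only through finite runs of the stationary processes $g(x,\cdot)$. There are two costs. One is the total number $T$ of samples. The other is the number $M(T)$ of runs, or datapoints, each of which requires a simulation to be set up and brought through its transient. The algorithms of interest are \emph{anytime}: they have no fixed budget, and must offer a good candidate whenever they are interrupted.

The question comes from the $\alpha$-DOGS algorithm of Beyhaghi, Alimo and Bewley \cite{BAB}, who prove its convergence without a rate. In their experiments the regret approaches the \emph{reference error}, the uncertainty of one average of all $T$ samples. They also record the number of datapoints, and they credit much of the method's efficiency to its ability to refine existing measurements. This leaves open how many datapoints a given rate requires, and how much such refinement can save.

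One relevant class of methods is stochastic approximation with higher-order differences \cite{Fabian,PT}. For strongly convex functions of smoothness $\beta$ and independent, identically distributed (IID) noise, the optimal regret has order $T^{-(\beta-1)/\beta}$ \cite{PT}. Thus, every exponent below $1$ is attainable for smooth functions. The dependence on the dimension and the number of rounds are treated in \cite{APT,Zhang,Loginov}. These results count samples or rounds, and the classical methods move to new points at every iteration.

A second class of methods replicates measurements within Bayesian optimization. The algorithms of \cite{Calandriello} have cumulative regret $\widetilde O(\gamma_T\sqrt T)$ and visit $\widetilde O(\gamma_T)$ distinct points, where $\gamma_T$ is the information gain of the kernel. The method of \cite{BL} charges a setup cost for every batch of replicates, and is studied numerically. Doubly logarithmic counts are also familiar from finite bandit problems with few switches \cite{CDS}. We are not aware of earlier lower bounds relating the number of datapoints to the anytime regret exponent for smooth objectives.

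For exact function values, the question belongs to the theory of orders of convergence. Optimal orders for rootfinding are established in \cite{BWW}. The order of minimization by polynomial interpolation in one variable tends to the golden ratio $\varphi=(1+\sqrt5)/2$ as the degree grows \cite{Tamir}. The appearance of $\varphi$ below is due to this classical phenomenon. The new point is that noise imposes a second limit on the order.

Our results concern smooth $f$ with a unique, nondegenerate, interior minimizer, and stationary Gaussian noise which is independent between runs and has reference error of order $T^{-\theta}$. Regret $T^{-2\theta\rho+o(1)}$ can then be maintained with $O(\log\log T)$ datapoints for every $\rho<1$. For fixed $n$ and $\rho\to1$, the optimal coefficient of $\log\log T$ is
\[
(1+o(1))\,\frac{n}{1-\rho}\quad\text{with refinement},\qquad
\Theta_n\Big(\frac{1}{1-\rho}\log^2\frac1{1-\rho}\Big)\quad\text{without it}.
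\]
For $n=1$, the coefficient with refinement is found for every $\rho$.

Section \ref{sec:model} describes the cost model. Section \ref{sec:upper} constructs algorithms which use few datapoints. Section \ref{sec:lower} proves the lower bounds. Section \ref{sec:results} assembles the three theorems, and Section \ref{sec:conclusion} discusses their scope.

\section{Optimization with and without supplemental sampling}\label{sec:model}

The $\alpha$-DOGS algorithm acquires data in two ways. \emph{Identifying sampling} opens a run at a new point, and \emph{supplemental sampling} lengthens an existing run. We allow any rule for choosing between them.

\begin{definition}\label{def:alg}
The $i$-th \emph{run} has a datapoint $x_i\in L$ and produces the samples $f(x_i)+v_i(k)$, $k=1,2,\dots$. At each time $T=1,2,\dots$, an \emph{algorithm} takes either the first sample of a new run or the next sample of an existing run, and then names a candidate $\eta_T\in L$. Its decisions are measurable functions of the past samples and an independent random seed. The number of runs opened by time $T$ is $M(T)$, and their lengths are $N_i(T)$. The algorithm is \emph{single-visit} if it never samples a run after opening a later one.
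\end{definition}

The candidate need not be a datapoint. A single-visit algorithm may return to an old location and pool the data, but it must open a new run to do so, as in the cost model of \cite{BL}.

\begin{assumption}\label{as:f}
The objective belongs to the class $\mathcal F$ of functions in $C^\infty(L)$ which have a unique global minimizer $x^*$, with $x^*$ interior to $L$ and $\nabla^2f(x^*)$ positive definite.
\end{assumption}

\begin{assumption}\label{as:noise}
The sequences $v_1,v_2,\dots$ are independent copies of a centered stationary Gaussian sequence. The covariance matrix $\Gamma_N$ of its first $N$ terms is invertible, and there are $A>0$ and a known $\theta\in(0,1)$ such that, for all $N$,
\[
N^{-2}\,\mathbf 1^{\top}\Gamma_N\mathbf 1\le A^2N^{-2\theta},\qquad
\mathbf 1^{\top}\Gamma_N^{-1}\mathbf 1\le A^2N^{2\theta}.
\]
\end{assumption}

\begin{remark}
The two inequalities say that the sample mean has error $O(N^{-\theta})$ and that no unbiased linear estimate has a smaller order of error. They hold with $\theta=1/2$ for the IID Gaussian noise in the tests of \cite{BAB}. They hold with $\theta=1/2-d$ for stationary invertible fractional ARMA noise with parameter $\abs d<1/2$ \cite{Adenstedt}. The convergence proof in \cite{BAB} uses a sure bound on the averaging error, which Gaussian noise does not satisfy and which is not assumed here.
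\end{remark}

\begin{definition}\label{def:type}
Let $0<\rho<1$. An algorithm has \emph{type} $(\rho,c)$ if, for every $f\in\mathcal F$, almost surely as $T\to\infty$,
\begin{equation}\label{eq:type}
f(\eta_T)-f(x^*)\le T^{-2\theta\rho+o(1)},\qquad M(T)\le(c+o(1))\log\log T.
\end{equation}
The infimum of the attainable $c$ is denoted $\mu_n(\rho)$. The infimum over single-visit algorithms is denoted $\nu_n(\rho)$.
\end{definition}

The reference error corresponds to $\rho=1/2$. For $f\in\mathcal F$, the difference $f(x)-f(x^*)$ lies between two positive multiples of $\abs{x-x^*}^2$. The first condition in \eqref{eq:type} is therefore equivalent to $\abs{\eta_T-x^*}\le T^{-\theta\rho+o(1)}$.

Logarithms are natural. Time is usually measured by $s=\theta\log T$, so that the reference error is about $e^{-s}$ and $\log\log T=\log s+O(1)$. Constants $C$ may depend on $f$ and on all fixed parameters, but not on time.

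\section{Optimization with few datapoints}\label{sec:upper}

This section proves the upper bounds. We first reduce the global problem to a local one. Put $\varepsilon_s=s^2e^{-s}$.

\begin{definition}\label{def:local}
A \emph{local scheme} starts from an integer $S\ge1$ and a point $z_S$. In each step $s=S+1,S+2,\dots$, it requests a bounded number of measurements of $f$, from new or old runs, and outputs a point $z_s$. It has type $(\rho,c)$ if the following hold.
\begin{itemize}
\item[a.] It opens at most $c\log(s/S)+O(1)$ runs up to step $s$.
\item[b.] Let $f\in\mathcal F$, and let $S$ be sufficiently large in terms of $f$. Suppose that $\abs{z_S-x^*}\le e^{-\rho S}$, and that each measurement requested in step $s$ has error at most $\varepsilon_s$. Then every step is well defined, names only points of $L$, and gives $\abs{z_s-x^*}\le e^{-\rho s}$.
\end{itemize}
\end{definition}

\begin{algorithm}[t]
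\caption{Round $s=3,4,\dots$ of the global algorithm. Every measurement in this round is the average of the first $N^{(s)}=\lceil e^{s/\theta}\rceil$ samples of a run. Grids are measured with new runs.}
\label{alg:global}
\begin{algorithmic}[1]
\State Put $i=\lceil(\log s)^{1/(2n+2)}\rceil$. If this value of $i$ is new, measure $f$ on the grid of spacing $1/i$, and let $w$ be the point with the lowest measurement.
\State Perform step $s$ of the current local scheme. Accept it if it is well defined, names only points of $L$, and satisfies $\abs{z_s-z_{s-1}}\le2e^{-\rho(s-1)}$ and $\abs{z_s-w}\le i^{-1/2}$.
\State If there is no current scheme, or its step is rejected, measure $f$ on the grid of spacing $1/\lceil e^{s/2}\rceil$. Start a new scheme from the best grid point with $S=\lfloor s/3\rfloor$, and perform its steps up to $s$. If this is impossible within $L$, discard the scheme and let $z_s$ be that grid point.
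\State Extend the latest run to $N^{(s)}$ samples. Use $z_s$ as the candidate throughout the next round.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:global}
If the local scheme has type $(\rho,c)$, so does Algorithm \ref{alg:global}. If the scheme opens a new run for every measurement, the algorithm is single-visit.
\end{lemma}

\begin{proof}
For large $s$, at most $e^{s^2}$ runs are opened by the end of round $s$. The average of the first $N^{(s)}$ terms of any one $v_j$ exceeds $\varepsilon_s$ in modulus with probability at most $2\exp(-s^4/(2A^2))$. By the Borel--Cantelli lemma, almost surely all measurements in round $s$ have error at most $\varepsilon_s$, for all large $s$.

On a grid of spacing $t$ with errors at most $\varepsilon$, the best measured point is within $C(t+\sqrt\varepsilon)$ of $x^*$. Hence $\abs{w-x^*}=O(1/i)$. Likewise, a restart in a late round $s$ has $\abs{z_S-x^*}\le Cse^{-s/2}\le e^{-\rho S}$. By Definition \ref{def:local}, a scheme started this late is never rejected, so there are finitely many restarts.

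The last scheme passes all subsequent tests. The first test shows that $z_s$ converges at the rate $O(e^{-\rho s})$, and the second shows that its limit is $x^*$. The grids in line 1 use $O(i^{n+1})=O(\sqrt{\log s})$ runs in total, so $M\le(c+o(1))\log s$. During round $s+1$ we have $N^{(s)}\le T\le MN^{(s+1)}$, so $\theta\log T=(1+o(1))s$. This gives \eqref{eq:type}. The last claim holds by construction.
\end{proof}

In the rest of this section, $o(\cdot)$ refers to $S\to\infty$, uniformly in $s>S$. We use the standard fact that, if $\Psi$ is strongly convex with modulus $\beta$ on a compact convex set containing $x^*$, then its minimizer $z$ on that set satisfies
\begin{equation}\label{eq:convex}
\abs{z-x^*}\le\abs{\nabla\Psi(x^*)}/\beta.
\end{equation}

The first two schemes add nodes ever closer to $x^*$ and keep refining the older ones. Fix $1<\lambda<1/\rho$. Since $1/(\lambda-1)>\rho/(1-\rho)$, we may choose an integer $p\ge2$ and a number $\kappa$ with
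\begin{equation}\label{eq:param}
b=\sum_{j=1}^p\lambda^{-j}>\frac{\rho}{1-\rho},\qquad \frac\rho b<\kappa<1-\rho.
\end{equation}
Put $t_k=\exp(-\kappa S\lambda^k)$ for $k\in\mathbb Z$. In step $s$, let $k\ge0$ be given by $S\lambda^k\le s<S\lambda^{k+1}$. Then
\begin{equation}\label{eq:balance}
t_{k-p+1}\cdots t_k+\frac{\varepsilon_s}{t_k}\le e^{-\kappa bs}+s^2e^{-(1-\kappa)s}=o(e^{-\rho s}).
\end{equation}

\begin{lemma}\label{lem:up1}
If $1/\varphi\le\rho<1$, then $\mu_1(\rho)\le1/\log(1/\rho)$.
\end{lemma}

\begin{proof}
Start with the nodes $u_j=z_S+t_j$, $1-p\le j\le1$. For each $k\ge1$, in the first step with $s\ge S\lambda^k$, add the node $u_{k+1}=z_{s-1}+t_{k+1}$. Each node has one run. In step $s$, update the measurements at $u_{k-p+1},\dots,u_{k+1}$, and interpolate them by a polynomial $P$ of degree at most $p$. Let $z_s$ minimize $P$ on $[u_{k+1}-2t_{k+1},u_{k+1}]$. This scheme opens $\log(s/S)/\log\lambda+O(1)$ runs.

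Suppose that the earlier outputs have the required accuracy. Since $\rho\ge1/\varphi$, we have $\kappa\lambda<(1-\rho)/\rho\le\rho$. Every node placed so far therefore satisfies $u_j-x^*=(1+o(1))t_j$, and the interval above contains $x^*$. On this interval, Lemma \ref{lem:interp} in Appendix A and \eqref{eq:balance} give $P'-f'=o(e^{-\rho s})$. The same lemma gives $P''-f''=o(1)$, because $\kappa<1/2$. By \eqref{eq:convex}, $\abs{z_s-x^*}\le e^{-\rho s}$ when $S$ is large. Apply Lemma \ref{lem:global} and let $\lambda\to1/\rho$.
\end{proof}

In several dimensions, old nodes are useful only while they stay on the same lines, so we hold a center fixed for a long time. Fix an integer $m\ge2$ and put $\Lambda=(m+3)/4$. An \emph{epoch} consists of the steps $S<s\le\lceil\Lambda S\rceil$ and has center $z=z_S$. The next epoch starts with $\lceil\Lambda S\rceil$ in place of $S$.

Let $h=e^{-\rho S/3}$, so that $\abs{z-x^*}\le h^3$. Fix a set $U$ of $\binom{n+m}{n}$ points in the unit ball which is unisolvent for polynomials of degree at most $m$. Let $Q$ be the polynomial interpolating measurements on $z+hU$. Given an estimate $g_s$ of $\nabla f(z)$, let $z_s$ minimize
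\[
\Psi(x)=Q(x)+\langle g_s-\nabla Q(z),x\rangle\quad\text{on the ball }\abs{x-z}\le h^3.
\]
Suppose that the measurements defining $Q$ have errors at most $\varepsilon\le\varepsilon_S$. Comparison with the Taylor polynomial gives $\abs{\nabla^2Q-\nabla^2f}\le C(h^{m-1}+\varepsilon/h^2)=o(1)$ on this ball. Integrating from $z$ to $x^*$ and using \eqref{eq:convex},
\begin{equation}\label{eq:epoch}
\abs{z_s-x^*}\le C\big(\abs{g_s-\nabla f(z)}+h^{m+2}+h\varepsilon\big).
\end{equation}
Here $h^{m+2}=o(e^{-\rho s})$ throughout the epoch, since $(m+2)/3>\Lambda$.

\begin{lemma}\label{lem:upn}
For every $n$, $\mu_n(\rho)$ is finite for all $\rho<1$, and $\limsup_{\rho\to1}(1-\rho)\mu_n(\rho)\le n$.
\end{lemma}

\begin{proof}
Update the measurements on $z+hU$ in every step, so that $\varepsilon=\varepsilon_s$. Obtain the $l$-th component of $g_s$ by differentiating the interpolant of updated measurements at
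\[
z,\quad z+t_ke_l,\quad\dots,\quad z+t_{k-p+1}e_l,
\]
where $e_l$ is the $l$-th coordinate vector. By Lemma \ref{lem:interp} and \eqref{eq:balance}, the right side of \eqref{eq:epoch} is $o(e^{-\rho s})$. Up to step $s$, the epoch opens at most $n(k+p)+1+\binom{n+m}{n}$ runs. Summing over epochs and applying Lemma \ref{lem:global},
\[
\mu_n(\rho)\le\frac{n}{\log\lambda}+\frac{np+1+\binom{n+m}{n}}{\log\Lambda}.
\]
Now fix $0<u<1$ and $B$ with $1-e^{-Bu}>u$. Take $\lambda=1+u(1-\rho)$ and $p=\lceil B/(1-\rho)\rceil$. Then $(1-\rho)b\to(1-e^{-Bu})/u>1$, so \eqref{eq:param} can be met for $\rho$ near $1$. The upper limit in the lemma is thus at most $n/u+nB/\log\Lambda$. Let $m\to\infty$, and then $u\to1$.
\end{proof}

A single-visit algorithm pays for each update. The next scheme uses nested stencils, and renews the wide ones rarely and the narrow ones often. Its schedule resembles the logarithmic method of Bentley and Saxe \cite{BS}.

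\begin{lemma}\label{lem:upsv}
Let $\delta=1-\rho$ and $J=\lceil\log_2(4/\delta)\rceil$. Then
\[
\nu_n(\rho)\le\frac{1}{\log(5/4)}\Big[\frac{8n(J+1)^2}{\delta}+\binom{n+2}{2}\Big].
\]
\end{lemma}

\begin{proof}
Use epochs with $m=2$ and $\Lambda=5/4$, so that $s\le2S$. Measure on $z+hU$ only in the first step of the epoch. Since $1+\rho/3>5\rho/4$, we still have $h\varepsilon_S=o(e^{-\rho s})$. By \eqref{eq:epoch}, it remains to estimate each $\partial_lf(z)$ with error $o(e^{-\rho s})$.

Put $\Delta=\delta/(2J+2)$, and for $-1\le j\le J$ put
\[
\gamma_j=2^{-j},\qquad \ell_j=e^{-(j+1)\Delta S}.
\]
For $0\le j\le J$, level $j$ consists of $d_j=\lceil\gamma_{j-1}/\Delta\rceil$ nodes $z+te_l$, where $t=\ell_j/d_j,2\ell_j/d_j,\dots,\ell_j$. Measure this level with new runs in the first step of the epoch, and again after every $\lceil\gamma_jS\rceil$ steps. In step $s$, its latest measurements $Y_j$ have errors at most $s^2e^{-s+\gamma_jS}$.

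Let $I_j$ denote interpolation at level $j$ by polynomials in $t$ of degree less than $d_j$. Define
\[
P_{-1}=0,\qquad P_j=P_{j-1}+I_j(Y_j-P_{j-1}),
\]
and estimate $\partial_lf(z)$ by $P_J'(0)$. Let $F$ be the Taylor polynomial of $f(z+te_l)$ of degree $d_0-1$. Its remainder on $[0,\ell_0]$ is $O(\ell_0^{d_0})=O(e^{-2S})$. We claim that
\begin{equation}\label{eq:levels}
E_j:=\max_{[0,\ell_j]}\abs{F-P_j}\le Cs^2e^{-s+\gamma_jS}.
\end{equation}
This holds for $j=-1$, since $s\le2S$. For $j\ge0$,
\[
F-P_j=(\mathrm{Id}-I_j)(F-P_{j-1})-I_j(Y_j-F).
\]
The norm of $I_j$ on $[0,\ell_j]$ is independent of $S$, so the last term obeys the bound in \eqref{eq:levels}. The polynomial $F-P_{j-1}$ has degree less than $d_0$, so its coefficient of $t^i$ is at most $CE_{j-1}\ell_{j-1}^{-i}$ in modulus. The operator $\mathrm{Id}-I_j$ annihilates the terms with $i<d_j$. On $[0,\ell_j]$, the first term is therefore at most
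\[
CE_{j-1}(\ell_j/\ell_{j-1})^{d_j}\le CE_{j-1}e^{-\gamma_{j-1}S}\le Cs^2e^{-s}.
\]
This proves \eqref{eq:levels}. Since $\gamma_J\le\delta/4$ and $\ell_J=e^{-\delta S/2}$,
\[
\abs{P_J'(0)-\partial_lf(z)}\le CE_J/\ell_J\le Cs^2e^{-(1-3\delta/4)s}=o(e^{-\rho s}).
\]

Finally, $\gamma_{j-1}/\Delta\ge1$, so $d_j\le4\gamma_j/\Delta$. An epoch has at most $S$ steps, so level $j$ is measured at most $1/\gamma_j$ times. The levels on all $n$ axes thus open at most $4n(J+1)/\Delta=8n(J+1)^2/\delta$ runs per epoch. Lemma \ref{lem:global} completes the proof.
\end{proof}

\section{Analysis of arbitrary algorithms}\label{sec:lower}

We now fix an algorithm of type $(\rho,c)$, with $c$ finite, and bound $c$ from below. It is run on a random perturbation of the parabolic test function of \cite{BAB},
\begin{equation}\label{eq:prior}
f(x)=\frac5n\,\abs{x-0.3\cdot\mathbf 1}^2+\sum_{\alpha\in\mathbb N_0^n}\xi_\alpha\,(x/2)^\alpha,
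\end{equation}
where the $\xi_\alpha$ are independent standard Gaussians, independent of the noise and the seed. Almost surely, $f$ is analytic near $L$. The series has arbitrarily small $C^2$ norm with positive probability, so $\mathbb P(f\in\mathcal F)>0$. By Fubini's theorem, \eqref{eq:type} holds almost surely on the event $\{f\in\mathcal F\}$. Pathwise statements below are made almost surely on this event. Probabilities are computed without conditioning on it.

For a polynomial $q=\sum q_\alpha x^\alpha$, put $\norm q^2=\sum4^{\abs\alpha}q_\alpha^2$. By the Cauchy--Schwarz inequality, $\abs{\nabla^2q}\le C\norm q$ on $L$. Also, $\norm q\le\sum2^{\abs\alpha}\abs{q_\alpha}$, and the latter norm is submultiplicative. Hence, for $z\in L$,
\begin{equation}\label{eq:product}
\Big\|\prod_j\big(b_j+\langle w_j,x-z\rangle\big)\Big\|\le\prod_j\big(\abs{b_j}+3\sqrt n\,\abs{w_j}\big).
\end{equation}
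For real $s$, ``at time $s$'' means at $T=\lfloor e^{s/\theta}\rfloor$. At that time, $M=O(\log s)$.

The first lemma says that a perturbation with a large gradient at $x^*$ must be either large or visible in the data. It rests on the standard description of a Gaussian posterior variance as a worst-case error; see, e.g., \cite{Wahba}.

\begin{lemma}\label{lem:key}
Fix $0<r<\rho$. At every sufficiently large time $s$, all polynomials $q$ satisfy
\begin{equation}\label{eq:key}
\norm q+\sum_{i=1}^{M}N_i^\theta\,\abs{q(x_i)}\ \ge\ e^{rs}\,\abs{\nabla q(x^*)}.
\end{equation}
\end{lemma}

\begin{proof}
Condition on the seed and the first $T$ samples. The likelihood is a product of Gaussian densities, one for each run, because the decisions of the algorithm contribute no factor depending on $f$. Its logarithm is an affine function of $f$ minus $\frac12\sum_iI_if(x_i)^2$, where $I_i=\mathbf 1^{\top}\Gamma_{N_i}^{-1}\mathbf 1\le A^2N_i^{2\theta}$. The conditional law of $f$ is therefore Gaussian. The largest conditional standard deviation of a unit directional derivative at $\eta_T$ is
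\[
V_T=\sup_{q\ne0}\frac{\abs{\nabla q(\eta_T)}}{\big(\norm q^2+\sum_iI_iq(x_i)^2\big)^{1/2}}.
\]
A Gaussian variable with standard deviation $V>0$ and any mean lies in $[-uV,uV]$ with probability at most $u$. Thus $\mathbb P(\abs{\nabla f(\eta_T)}\le uV_T)\le u$.

Take $T=2^j$ and $u=j^{-2}$. By the Borel--Cantelli lemma and \eqref{eq:type}, $V_T\le T^{-\theta\rho+o(1)}$ along this sequence. Since
\[
\abs{\nabla q(x^*)}\le\abs{\nabla q(\eta_T)}+C\norm q\,\abs{\eta_T-x^*},
\]
inequality \eqref{eq:key} holds at these times with any exponent below $\rho$. Its left side is nondecreasing in time, which gives the claim at intermediate times.
\end{proof}

Since \eqref{eq:key} holds for all $q$ at once, $q$ may depend on $x^*$ and on the entire course of the algorithm. We first build $q$ from hyperplanes which each contain $n$ datapoints. They are chosen by the maximal-volume argument familiar from Auerbach bases and barycentric spanners \cite{AK}.

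\begin{lemma}\label{lem:lown}
We have $\liminf_{T\to\infty}M(T)/\log\log T\ge n/\log(1/\rho)$.
\end{lemma}

\begin{proof}
Fix $0<r<\rho$ and a large time $S$. Let $M$ be the number of runs at time $S$, and let $Y_1=\{x_i-x^*:i\le M\}$. Given $Y_j$, define $a_j\in[0,\infty]$ by
\[
e^{-a_j}=\min_{\abs u=1}\ \max_{y\in Y_j}\ \abs{\langle u,y\rangle},
\]
where an empty maximum is zero, and let $u_j$ attain the minimum. Stop if $a_j=\infty$.

Otherwise $Y_j$ spans $\mathbb R^n$. Choose $n$ of its elements with the largest absolute determinant, and remove them to obtain $Y_{j+1}$. Define $w_j$ by requiring $\langle w_j,y\rangle=1$ at these $n$ elements. By Cramer's rule, every $y\in Y_j$ has coordinates in $[-1,1]$ in the chosen basis. Hence $\abs{\langle w_j,y\rangle}\le n$ on $Y_j$, and consequently $\abs{w_j}\le ne^{a_j}$. The process stops after $m^*\le M/n$ removals.

For $0\le m\le m^*$, put $A_m=a_1+\dots+a_m$ and
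\[
q_m(x^*+y)=\langle u_{m+1},y\rangle\prod_{j=1}^m\big(1-\langle w_j,y\rangle\big).
\]
Then $\abs{\nabla q_m(x^*)}=1$, and $\norm{q_m}\le C^{m+1}e^{A_m}$ by \eqref{eq:product}. The polynomial vanishes at the points taken in the first $m$ removals. At all other datapoints, $\abs{q_m}\le(n+1)^me^{-a_{m+1}}$.

Apply Lemma \ref{lem:key} at an earlier time $s$, when $N_i^\theta\le e^s$. There is a number $E\ge1$, with $E=O(\log S)$, such that
\begin{equation}\label{eq:alternative}
rs\le E+\max\{A_m,\ s-a_{m+1}\}\qquad\text{for }E\le s\le S,\quad 0\le m\le m^*.
\end{equation}
Put $B_m=(A_m+E+1)/r$. If $B_m\le S$, then \eqref{eq:alternative} at $s=B_m$ forces $a_{m+1}\le(1-r)B_m+E$. In particular $m<m^*$, and
\[
B_{m+1}\le(B_m+E)/r.
\]
There is therefore a first $m\le m^*$ with $B_m>S$, and it satisfies $S<B_m\le CEr^{-m}$. Thus
\[
M\ge nm\ge\frac{n\,(\log S-O(\log\log S))}{\log(1/r)}.
\]
Let $S\to\infty$, and then $r\to\rho$.
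\end{proof}

In particular, infinitely many runs are opened. Let $T_k$ be the last time at which $M(T)=k$, and put $s_k=\theta\log T_k$. The next bound does not depend on the noise. Its proof must allow for symmetric placements of the datapoints, which can cancel the leading interpolation error.

\begin{lemma}\label{lem:golden}
If $n=1$, then $c\ge1/\log\varphi$.
\end{lemma}

\begin{proof}
Let $\mathcal G_k$ be generated by the seed, all the noise sequences, and the pairs $(x_i,f(x_i))$, $i\le k$. Then $x_{k+1}$ and $\eta_{T_k}$ are $\mathcal G_k$-measurable; set both to zero if run $k+1$ is never opened. By induction on $k$, the law of $f$ given $\mathcal G_k$ is the Gaussian law \eqref{eq:prior} conditioned on the values at $x_1,\dots,x_k$.

Put $\omega_k(x)=\prod_{i\le k}(x-x_i)$, so that $\norm{\omega_k}\le3^k$. For any $\mathcal G_k$-measurable $\zeta\in L$, the conditional standard deviation of $f'(\zeta)$ is at least $3^{-k}\abs{\omega_k'(\zeta)}$. It is also positive, since some polynomial vanishes at $x_1,\dots,x_k$ and has nonzero derivative at $\zeta$.

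Let $Z_k\subset L$ consist of $x_{k+1}$, $\eta_{T_k}$, and the zeros of $\omega_{k+1}'$. This set is $\mathcal G_k$-measurable and has at most $k+2$ elements. Almost surely, $x^*$ lies in no $Z_k$. The probability that $\abs{f'(\zeta)}<4^{-k}\abs{\omega_k'(\zeta)}$ for some $\zeta\in Z_k$ is at most $(k+2)(3/4)^k$, which is summable. Since $\abs{f'(\zeta)}\le C\abs{\zeta-x^*}$ and $\abs{\omega_k''}\le k^2$ on $L$, we obtain, for large $k$,
\begin{equation}\label{eq:dist}
d:=\operatorname{dist}(x^*,Z_k)\ge5^{-k}\abs{\omega_k'(x^*)}.
\end{equation}

Let $b=\abs{x^*-x_{k+1}}\ge d$, and let $t\le b$ be the distance from $x^*$ to the nearest of $x_1,\dots,x_{k+1}$. On the open interval of radius $\min\{t,d\}$ about $x^*$, the function $W=\omega_{k+1}'/\omega_{k+1}$ has neither zeros nor poles, and
\[
W'(x)=-\sum_{i\le k+1}(x-x_i)^{-2}\le-(2t)^{-2}.
\]
Hence $\abs{W(x^*)}\ge\min\{t,d\}/(4t^2)\ge d/(4b^2)$. Evaluating all polynomials at $x^*$, this says that $\abs{\omega_{k+1}'}\ge\abs{\omega_k}\,d/(4b)$.

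Define $\Phi_k=\abs{\omega_k}\,\abs{\omega_k'}^{1/\varphi}$, which is positive for $k\ge1$. Using $1+1/\varphi=\varphi$, $d\le b$, and \eqref{eq:dist},
\[
\Phi_{k+1}\ge\abs{\omega_k}^{\varphi}\,b\Big(\frac d{4b}\Big)^{1/\varphi}\ge\frac d4\,\abs{\omega_k}^\varphi\ge5^{-k-1}\Phi_k^\varphi.
\]
Thus $-\log\Phi_k\le C\varphi^k$. As $\abs{\omega_k}\le1$, \eqref{eq:dist} now gives $\abs{\eta_{T_k}-x^*}\ge5^{-k}\Phi_k^\varphi\ge\exp(-C\varphi^k)$. By \eqref{eq:type}, $\log T_k\le C\varphi^k$. Since $M(T_k)=k$, the claim follows.
\end{proof}

For a single-visit algorithm, run $i$ ends at time $s_i$, so its precision never exceeds $e^{s_i}$. To exploit this, we make $q$ vanish only where the data are precise enough to detect it.

\begin{definition}\label{def:active}
Fix $0<r<\rho$, a time $s$, and numbers $\sigma_1,\dots,\sigma_M$. Put $y_i=x_i-x^*$ and $a_i=\log(\sqrt n/\abs{y_i})\ge0$, ignoring runs with $y_i=0$. The \emph{active set} $Z$ and the function $G$ are defined by
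\[
G(a)=rs+a-\sum_{j\in Z}(a_j-a)_+,\qquad i\in Z\iff G(a_i)<\sigma_i.
\]
Since $G(a_i)$ depends only on runs with $a_j>a_i$, this determines $Z$ recursively, starting from the runs nearest to $x^*$.
\end{definition}

\begin{lemma}\label{lem:active}
For all sufficiently large $s$, we have $G(0)<0$ whenever $\sigma_i\ge\theta\log N_i$ for all $i$. If $n=1$, the condition on $\sigma_M$ may be replaced by $\sigma_M\ge\log(2M)+\max_{i<M}\sigma_i$.
\end{lemma}

\begin{proof}
Suppose that $G(0)\ge0$, that is, $\sum_{j\in Z}a_j\le rs$. Put
\[
B(y)=\prod_{j\in Z}\Big(1-\frac{\langle y_j,y\rangle}{\abs{y_j}^2}\Big),\qquad q(x^*+y)=\langle e_1,y\rangle B(y).
\]
Then $\abs{\nabla q(x^*)}=1$, and $\norm q\le C4^Me^{rs}$ by \eqref{eq:product}. The polynomial vanishes at $x^*$ and at the active runs. For $i\notin Z$, the $j$-th factor of $B(y_i)$ is at most $2e^{(a_j-a_i)_+}$ in modulus, so
\begin{equation}\label{eq:inactive}
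e^{\sigma_i}\abs{y_i}\,\abs{B(y_i)}\le\sqrt n\,2^Me^{\sigma_i+rs-G(a_i)}\le\sqrt n\,2^Me^{rs}.
\end{equation}
The left side of \eqref{eq:key} is thus at most $s^{O(1)}e^{rs}$. This contradicts Lemma \ref{lem:key} with an exponent between $r$ and $\rho$.

For the second statement, the same argument applies if $M\in Z$ or $y_M=0$. Otherwise $G(a_M)\ge\sigma_M>G(a_j)+\log(2M)$ for every $j\in Z$. The function $G$ is increasing, and equals $rs+a$ from the largest active $a_j$ onward. Hence $\abs{y_M}\le\abs{y_j}/(2M)$ for all $j\in Z$, and $e^{\sigma_M}\abs{y_M}\le e^{rs}$.

Use instead $q(x^*+y)=(y-y_M)B(y)$. This polynomial also vanishes at $x_M$, and $q'(x^*)=1+\sum_{j\in Z}y_M/y_j\ge1/2$. If $i\notin Z$ and $\abs{y_i}\ge\abs{y_M}$, then $e^{\sigma_i}\abs{q(x_i)}$ is at most twice the bound in \eqref{eq:inactive}. If $\abs{y_i}<\abs{y_M}$, it is at most $2^{M+1}e^{\sigma_M}\abs{y_M}\le2^{M+1}e^{rs}$. The same contradiction follows.
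\end{proof}

The next proof regards run $j$ as the point $(a_j,s_j)$ in a plane whose axes are scale and time. Lemma \ref{lem:active} requires, at every time, many rectangles in this plane to be densely occupied. A covering argument of Hardy--Littlewood type limits how often the same runs can serve.

\begin{lemma}\label{lem:lowsv}
If the algorithm is single-visit and $\rho>3/4$, then
\[
c\ge\frac{1}{900(1-\rho)}\log^2\frac1{4(1-\rho)}.
\]
\end{lemma}

\begin{proof}
Fix $3/4<r<\rho$, and put $\delta=1-r$ and $H=\log(1/(4\delta))$. At a large time $s$, apply Lemma \ref{lem:active} with $\sigma_i=s_i$ for $i<M$ and $\sigma_M=s$. The largest active $a_j$ satisfies $rs+a_j<s$, so all active runs have $a_j<\delta s$. Let $Z'=Z\setminus\{M\}$ and
\[
D(a)=2\delta s+\sum_{j\in Z'}(a_j-a)_+.
\]
This function is continuous and nonincreasing, and $D(a)\ge s-G(a)$ for $a\ge0$. Therefore
\begin{equation}\label{eq:D}
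D(0)>s,\qquad D(\delta s)=2\delta s,\qquad s-s_j<D(a_j)\quad\text{for }j\in Z'.
\end{equation}
Let $m(a)$ be the number of $j\in Z'$ with $a_j>a$, so that $D'=-m$ almost everywhere. For $a\ge0$, define $R(a,s)=m(a)/D(a)$ if $D(a)\le s/2$, and $R(a,s)=0$ otherwise. Then $R$ is measurable, vanishes for $a\ge\delta s$, and by \eqref{eq:D} satisfies
\begin{equation}\label{eq:H}
\int_0^\infty R(a,s)\,da=H.
\end{equation}

Suppose that $R=R(a,s)>0$. By the definition of $D$, fewer than half of the $m(a)$ runs counted can have $a_j-a>2D(a)/m(a)=2/R$. Together with \eqref{eq:D}, this shows that at least $R\,D(a)/2$ runs satisfy
\begin{equation}\label{eq:rect}
a<a_j\le a+2/R,\qquad s-D(a)<s_j\le s.
\end{equation}

Now let $s$ range over $[S,2S]$, with $S$ large. Let $K$ be the number of runs with $S/2<s_j\le2S$; these include all runs in \eqref{eq:rect}. For $u>0$, let $K(a,u)$ count those among them with $a<a_j\le a+2/u$. Then $\int K(a,u)\,da\le2K/u$.

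Fix $a$ and $u$. By \eqref{eq:rect}, each $s$ with $R(a,s)\ge u$ belongs to an interval $I$, of length at most $S$, which contains the end times of at least $u\abs I/2$ of these $K(a,u)$ runs. By Vitali's covering lemma, the fivefold enlargements of some disjoint subfamily cover all such $s$. Their measure is therefore at most $10K(a,u)/u$. Integrating in $a$,
\begin{equation}\label{eq:weak}
\operatorname{area}\{(a,s):S\le s\le2S,\ R(a,s)\ge u\}\le20K/u^2.
\end{equation}

In this range of $s$, the support of $R$ has area at most $2\delta S^2$. Integrate \eqref{eq:H} over $s$, and split the domain into the sets $\{R<u\}$ and $\{2^iu\le R<2^{i+1}u\}$, $i\ge0$. By \eqref{eq:weak},
\[
SH\le2\delta S^2u+\sum_{i\ge0}2^{i+1}u\,\frac{20K}{4^iu^2}=2\delta S^2u+\frac{80K}{u}.
\]
The choice $u=H/(4\delta S)$ gives $K\ge H^2/(640\delta)$.

Before time $s$ there are $\log s/\log4-O(1)$ disjoint windows $(S/2,2S]$ to which this applies. Hence $c\ge H^2/(640\,\delta\log4)\ge H^2/(900\delta)$. Let $r\to\rho$.
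\end{proof}

\begin{lemma}\label{lem:reference}
If the algorithm is single-visit, $n=1$, and $\rho=1/2$, then $c\ge2.32$.
\end{lemma}

\begin{proof}
Take $r=0.495$ and $s=s_k$ with $k$ large, so that $M=k$. Apply the second statement of Lemma \ref{lem:active} with $\sigma_i=s_i$ for $i<k$ and $\sigma_k=s_{k-1}+\log(2k)$. There is then an $a_0>0$ with $G(a_0)=0$.

Let $m(a)$ count the $j\in Z$ with $a_j>a$, so that $G'=1+m$. Each such $j$ has $\sigma_j>G(a_j)>G(a)$. Hence $m(a)\le K(G(a))$, where $K(t)=\#\{i:\sigma_i>t\}$. Substituting $t=G(a)$,
\[
rs_k\le\int_{a_0}^\infty m(a)\,da\le\int_0^\infty\frac{K(t)}{1+K(t)}\,dt=\sum_{l=1}^k\frac{\sigma_{k+1-l}}{l(l+1)}.
\]
The equality uses $K/(1+K)=\sum_{l\le K}1/(l(l+1))$. Thus
\[
0.495\,s_k\le\frac{\log(2k)+s_{k-1}}2+\sum_{l=2}^k\frac{s_{k+1-l}}{l(l+1)}.
\]
For $u=0.65$,
\[
\frac u2+\sum_{l\ge2}\frac{u^{l-1}}{l(l+1)}=\frac{u-1}2+\frac1u+\frac{1-u}{u^2}\log(1-u)<0.494.
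\]
Induction now gives $s_k\le Cu^{-k}$. Since $M(T_k)=k$, we get $c\ge1/\log(1/u)>2.32$.
\end{proof}

\section{Results}\label{sec:results}

We now combine the two sets of bounds. All three theorems are under Assumptions \ref{as:f} and \ref{as:noise}, with $\mu_n$ and $\nu_n$ as in Definition \ref{def:type}.

\begin{theorem}\label{thm:n}
For every $n\ge1$ and $0<\rho<1$,
\[
\frac{n}{\log(1/\rho)}\le\mu_n(\rho)<\infty.
\]
For each fixed $n$, $\lim_{\rho\to1}(1-\rho)\mu_n(\rho)=n$.
\end{theorem}

\begin{proof}
Combine Lemmas \ref{lem:upn} and \ref{lem:lown}.
\end{proof}

\begin{theorem}\label{thm:one}
In one dimension,
\[
\mu_1(\rho)=
\begin{cases}
1/\log\varphi,&0<\rho\le1/\varphi,\\
1/\log(1/\rho),&1/\varphi\le\rho<1.
\end{cases}
\]
\end{theorem}

\begin{proof}
Lemmas \ref{lem:lown} and \ref{lem:golden} give the lower bound. Lemma \ref{lem:up1} gives the upper bound for $\rho\ge1/\varphi$. The remaining case follows because $\mu_1$ is nondecreasing.
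\end{proof}

For IID noise and $n=1$, the regret can therefore be improved from the reference error $T^{-1/2}$ to $T^{-0.618}$ with no change in the optimal coefficient. Every improvement of the exponent beyond $1/\varphi$ increases that coefficient.

\begin{theorem}\label{thm:sv}
For each fixed $n$, as $\rho\to1$,
\[
\frac1{900}-o(1)\ \le\ \frac{(1-\rho)\,\nu_n(\rho)}{\log^2(1/(1-\rho))}\ \le\ 75n+o(1).
\]
Consequently $\nu_n(\rho)/\mu_n(\rho)=\Theta_n\big(\log^2(1/(1-\rho))\big)$. At the reference error in one dimension,
\[
\mu_1(1/2)<2.08<2.32\le\nu_1(1/2).
\]
\end{theorem}

\begin{proof}
The first display follows from Lemmas \ref{lem:upsv} and \ref{lem:lowsv}, since $8/(\log(5/4)\log^22)<75$. Theorem \ref{thm:n} then gives the ratio. The last display follows from Theorem \ref{thm:one} and Lemma \ref{lem:reference}.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

This paper relates the regret of an anytime method for \eqref{eq:problem} to the number of transients that it must pay for. Every power of the reference error below the second can be maintained with $O(\log\log T)$ datapoints. By Theorem \ref{thm:n}, the second power cannot. The refinement of existing measurements advocated in \cite{BAB} yields a provable saving, which grows like $\log^2(1/(1-\rho))$ as this limit is approached. The scope of these statements is as follows.
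\begin{itemize}
\item[a.] The lower bounds use only the analytic objectives \eqref{eq:prior} which lie in $\mathcal F$. They therefore apply to every larger class, including the functions with bounded Hessian considered in \cite{BAB}. The upper bounds use the smoothness and nondegeneracy in Assumption \ref{as:f}.
\item[b.] The lower bounds use the regret guarantee at all large times. They are not asserted for algorithms tuned to a single budget.
\item[c.] All results are asymptotic. The algorithms of Section \ref{sec:upper} are designed to establish sharpness, and no claim is made about their performance at moderate budgets.
\end{itemize}
The exact value of $\mu_n(\rho)$ for $n\ge2$ is not determined here. Neither is the leading constant in Theorem \ref{thm:sv}, where the two bounds differ by a factor of order $n$.

\section*{Appendix A: Polynomial interpolation on graded nodes}

The following form of the classical interpolation estimate is used in Section \ref{sec:upper}.

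\begin{lemma}\label{lem:interp}
Let $p\ge2$, and let the real nodes $u_0,\dots,u_p$ have distances $d_i=\abs{u_i-u_0}$ with $d_1>0$ and $d_{i+1}\ge2d_i$. Let $F$ be of class $C^{p+1}$ on $[u_0-d_p,u_0+d_p]$. Let $P$ have degree at most $p$, with $\abs{P(u_i)-F(u_i)}\le\varepsilon$ for all $i$. Then, for $\abs{u-u_0}\le d_1$,
\[
\abs{P'(u)-F'(u)}\le C\Big(d_1\cdots d_p+\frac\varepsilon{d_1}\Big),\qquad
\abs{P''(u)-F''(u)}\le C\Big(d_2\cdots d_p+\frac\varepsilon{d_1^2}\Big),
\]
where $C$ depends only on $p$ and a bound for $\abs{F^{(p+1)}}$.
\end{lemma}

\begin{proof}
Suppose first that $\varepsilon=0$. For each $i$, the nodes $u_0,\dots,u_i$ form a consecutive block in the ordering of the line. By Rolle's theorem, $(F-P)'$ has $p$ distinct zeros, at least $i$ of which lie within $d_i$ of $u_0$. Likewise, $(F-P)''$ has $p-1$ distinct zeros, at least $i-1$ of which lie within $d_i$ of $u_0$. A function with $l$ distinct zeros $\zeta_j$ is bounded at $u$ by $\prod_j\abs{u-\zeta_j}$ times the maximum modulus of its $l$-th derivative. In both cases that derivative is $F^{(p+1)}$, which gives the first term of each bound.

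For the data errors, note that when $i\ne j$ and $\abs{u-u_0}\le d_1$,
\[
\abs{u-u_j}\le2\max\{d_i,d_j\},\qquad\abs{u_i-u_j}\ge\tfrac12\max\{d_i,d_j\}.
\]
Each Lagrange polynomial is thus bounded by $4^p$ on this interval. By Markov's inequality, its first two derivatives there are $O(1/d_1)$ and $O(1/d_1^2)$. Linearity gives the second term of each bound.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Adenstedt} R.~K. Adenstedt. On large-sample estimation for the mean of a stationary random sequence. \emph{Ann. Statist.} 2 (1974), 1095--1107.

\bibitem{APT} A. Akhavan, M. Pontil, and A.~B. Tsybakov. Exploiting higher order smoothness in derivative-free optimization and continuous bandits. arXiv:2006.07862, 2020.

\bibitem{AK} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{J. Comput. System Sci.} 74 (2008), 97--114.

\bibitem{BS} J.~L. Bentley and J.~B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. \emph{J. Algorithms} 1 (1980), 301--358.

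\bibitem{BAB} P. Beyhaghi, R. Alimo, and T. Bewley. A derivative-free optimization algorithm for the efficient minimization of functions obtained via statistical averaging. arXiv:1910.12393, 2019.

\bibitem{BL} M. Binois and J. Larson. Adaptive replication strategies in trust-region-based Bayesian optimization of stochastic functions. arXiv:2504.20527, 2025.

\bibitem{BWW} R. Brent, S. Winograd, and P. Wolfe. Optimal iterative processes for root-finding. \emph{Numer. Math.} 20 (1973), 327--341.

\bibitem{Calandriello} D. Calandriello, L. Carratino, A. Lazaric, M. Valko, and L. Rosasco. Scaling Gaussian process optimization by evaluating a few unique candidates multiple times. arXiv:2201.12909, 2022.

\bibitem{CDS} N. Cesa-Bianchi, O. Dekel, and O. Shamir. Online learning with switching costs and other adaptive adversaries. \emph{Advances in Neural Information Processing Systems} 26, 2013.

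\bibitem{Fabian} V. Fabian. Stochastic approximation of minima with improved asymptotic speed. \emph{Ann. Math. Statist.} 38 (1967), 191--200.

\bibitem{Loginov} T. Loginov, D. Dvinskikh, N. Tupitsa, O. Osmanov, Y. Dorn, and A. Gasnikov. Minimax oracle call complexity, rounds and admissible noise in zeroth-order optimization of highly smooth functions. arXiv:2610.05517, 2026.

\bibitem{PT} B.~T. Polyak and A.~B. Tsybakov. Optimal order of accuracy of search algorithms in stochastic optimization. \emph{Problems Inform. Transmission} 26 (1990), 126--133.

\bibitem{Tamir} A. Tamir. Line search techniques based on interpolating polynomials using function values only. \emph{Management Sci.} 22 (1976), 576--586.

\bibitem{Wahba} G. Wahba. \emph{Spline Models for Observational Data}. SIAM, 1990.

\bibitem{Zhang} H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276, 2026.

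\end{thebibliography}

\end{document}
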